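# State Estimation from Two Aggregate Series for Multi-Group Epidemic Models with a Latent Stage and Unknown Transmission – Global Observability, Contact-Matrix Recovery and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveillance agencies publish a few population-wide totals, while the models used for decisions have many groups and a transmission rate that is not known in advance. This paper determines what such totals reveal when the transmission rate $\beta(t)$ is a free function of time. We consider mass-action models with a non-infectious latent stage, any number $n\ge2$ of susceptible classes, and known natural-history rates. Two linear outputs are assumed to weigh infections from different classes in different proportions. The true trajectory is assumed to be *rich*: on some interval, the classes are populated, their exposures are positive and distinct, and $\beta$ is continuous and nowhere analytic. Competing trajectories may have any bounded measurable transmission rate.

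First, under a reachability condition, every trajectory with the same outputs differs from the true one by an element of an explicit linear space. Global observability is thereby reduced to a linear test. Second, if the contact matrix has full row rank and the infected subsystem is controllable, the same two series determine the whole matrix up to scale. Third, when the linear test is passed, the reconstruction obeys a stability estimate, which also holds for all nearby trajectories whatever the regularity of their $\beta$. An estimator that needs no initial guess then has mean-square error $O((\log M/M)^{2/(2\nu+1)})$ from $M$ noisy samples on a fixed window, where $\nu$ is the relative degree of the first series. The exponent does not depend on $n$, and it is optimal if no output responds faster than the first. Fourth, we apply the theory to an age-structured model observed through total hospital occupancy and total deaths, and to the nine-compartment model of Melhani et al., whose unknown-transmission question is settled for rich trajectories. The constants are not explicit, and no accuracy on real data is claimed.

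## 1. Introduction

### 1.1 Motivation and Context

Melhani et al. [1] study how to reconstruct a nine-compartment COVID-19 model from hospitalizations, fatalities and the vaccinated stock. They conclude that routinely published series form a complete observation set. Their analysis is local, concerns one model, and takes $\beta(t)$ from an earlier calibration. They argue informally that a freely varying $\beta(t)$ would be confounded with the state unless it is restricted to vary slowly or to lie in a parametric family, and they leave the question open.

In an ongoing outbreak, $\beta(t)$ is among the least known quantities. The contact pattern between groups is uncertain as well. The question behind [1] is therefore whether a fixed number of aggregate series can determine an epidemic with arbitrarily many groups when transmission is unknown. We show that, under explicit conditions, two series do.

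### 1.2 Limitations of Existing State-Estimation Approaches

Earlier work leaves three gaps; see [2] for a survey.

*First*, observers with convergence guarantees generally use a known transmission rate [1, 3], or rely on measurements that allow it to be eliminated directly [2]. In the SIR model, one series determines $\beta(t)$ only after an initial value has been supplied [4].

*Second*, observability tests that allow unknown inputs extend the Hermann–Krener rank condition [5]. Massonis, Banga and Villaverde [6] apply such tests to 36 model structures, and Martinelli [7] gives a general algorithm. These tests are local and treat one model at a time. Busvelle and Gauthier [8] prove that a single unknown function is identifiable from every experiment for generic systems with at least three outputs, and that this property is not generic with one or two. Genericity says nothing about a prescribed mass-action model with prescribed linear outputs.

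*Third*, work on recovering a contact matrix uses data resolved by group or by node [9, 10].

**Table 1.** Closest observability and estimation results.

| Reference | Systems | Unknown function | Conclusion |
|---|---|---|---|
| Melhani et al. [1] | One nine-compartment model | No | Local |
| Niazi and Johansson [3] | Polynomial epidemic models | No | Observer, if a matrix inequality is feasible |
| Massonis et al. [6] | 36 model structures | Yes | Local, model by model |
| Martinelli [7] | Input-affine systems | Yes | Local rank algorithm |
| Busvelle and Gauthier [8] | Generic systems | Yes | Identifiability with three outputs |
| **This work** | **Latent-stage models, any $n\ge2$** | **Yes** | **Global, two outputs, rich trajectories** |

**Origin of the tools.** Eliminating an input through an output is classical system inversion [11]. Lemma 1 below is a standard type of argument in analytic observability and the theory of universal inputs [12, 13]. The idea that selective depletion reveals heterogeneity despite an unknown baseline hazard goes back to Elbers and Ridder [14]. Deducing stability from injectivity, infinitesimal injectivity and compactness is familiar in inverse problems [15]. We also use Ax's transcendence theorem [16] and the two-point method for minimax lower bounds [17].

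### 1.3 Contributions of This Work

*Scope note.* The natural-history and reporting parameters are known throughout, and the unknown time dependence is one scalar multiplier. Assumptions (A1)–(A3) and the notion of a rich trajectory are defined in Section 2.3.

- **Global observability.** Under (A1)–(A2), trajectories indistinguishable from a rich one differ from it by an element of a linear space $\mathcal N$ (Theorem 1). The first series alone does not suffice (Proposition 1).
- **Contact-matrix recovery.** Under (A1) and (A3), the outputs of a rich trajectory determine the contact matrix up to scale (Theorem 1).
- **Convergence theorem.** If also $\mathcal N=\{0\}$, trajectories near a rich one are stably determined within a compact class (Theorem 2). They can be estimated at a rate whose exponent is independent of $n$ (Theorem 3).
- **Applications.** The hypotheses are verified for an age-structured model, and $\mathcal N$ is computed for the model of [1] (Corollaries 1 and 2).

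Section 2 defines the model class. Section 3 treats exact observations and Section 4 treats noisy ones. Section 5 contains the applications, and Section 6 concludes.

## 2. Mathematical Model

### 2.1 Compartmental Structure

The state $x\in\mathbb R^d$ has three kinds of compartments:

- *susceptible classes* $s=\Pi_sx\in\mathbb R^n$, with $n\ge2$, indexed for example by age, region or vaccination status;
- *infected compartments* $z=\Pi_zx\in\mathbb R^{n_z}$, such as latent, infectious and hospitalized individuals;
- all remaining compartments, such as immune individuals and fatalities.

Here $\Pi_s$ and $\Pi_z$ select disjoint sets of coordinates.

### 2.2 State-Space Formulation

On a window $[0,T]$ the dynamics are

$$
\dot x=L(t)x+\Lambda(t)+\beta(t)\,B(\lambda\circ s),\qquad \lambda=Az,\qquad y=Cx, \tag{1}
$$

where $\circ$ is the componentwise product. We call $\lambda_i$ the *exposure* of class $i$. Its force of infection is $\beta\lambda_i$. The following structure is assumed throughout.

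- $L$ and $\Lambda$ are known and real-analytic near $[0,T]$. The matrix $L$ has nonnegative off-diagonal entries and nonpositive column sums, and $\Lambda\ge0$.
- $B=\Pi_z^\top G-\Pi_s^\top$, where $G\ge0$ has unit column sums. Column $i$ of $G$ specifies where a newly infected member of class $i$ goes.
- $\Pi_zL(t)=D\Pi_z$ for a constant matrix $D$, and $\Pi_z\Lambda=0$. Thus $\dot z=Dz+\beta G(\lambda\circ s)$.
- The *contact matrix* $A\in\mathbb R^{n\times n_z}$ satisfies $A\ge0$ and $AG=0$. The last condition expresses latency: newly infected individuals do not yet transmit.

A trajectory is *feasible* if $\beta\ge0$ is bounded and measurable, $x(0)\ge0$, and $\sum_i\lambda_i(0)s_i(0)>0$. The sign and column-sum conditions make feasible trajectories nonnegative and bounded on $[0,T]$. Each coordinate then satisfies $\dot x_k\ge-Kx_k$, so

$$
x(t)\ge e^{-Kt}x(0). \tag{2}
$$

In particular, $\sum_i\lambda_is_i$ stays positive. Throughout, $K$ denotes a constant that may change from line to line.

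### 2.3 Assumptions

Let $c_1,c_2$ be two rows of $C$. Further rows are allowed but not required. Let $\mathcal R$ be the smallest $D$-invariant subspace containing the columns of $G$.

**(A1)** For $l=1,2$ there is an integer $\nu_l\ge1$ such that $c_lL^k$ is independent of $t$ for $k<\nu_l$, and $c_lL^kB=0$ for $k<\nu_l-1$. Let $\tilde C$ have the rows $\tilde c_l=c_lL^{\nu_l-1}$, and let $v_i=(p_i,q_i)^\top$ be column $i$ of $\tilde CB$. All $p_i$ are positive, and the ratios $q_i/p_i$ are pairwise distinct.

**(A2)** $A\mathcal R=A\,\mathbb R^{n_z}$.

**(A3)** $\operatorname{rank}A=n$ and $\mathcal R=\mathbb R^{n_z}$.

The vector $v_i$ is the leading response of the two series to one infection in class $i$. Assumption (A2) says that the directions reachable through infection span all exposure vectors. Assumption (A3) implies (A2) and is used only to recover $A$.

A feasible trajectory is **rich** if there is an open interval $J\subset(0,T)$ on which

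1. $\beta$ is continuous and is not real-analytic on any subinterval;
2. all $s_i$ are positive, and the $\lambda_i$ are positive and pairwise distinct.

The interval may be arbitrarily short, and its open subintervals have the same properties. The first condition holds almost surely when $\log\beta$ is a Brownian motion, a model used for inference in [18].

Finally, let $\mathcal N$ be the space of solutions on $[0,T]$ of

$$
\dot\xi=L\xi,\qquad C\xi\equiv0,\qquad \Pi_s\xi\equiv0,\qquad\text{and, if }\operatorname{rank}A\ge2,\quad A\Pi_z\xi\equiv0. \tag{3}
$$

For constant $L$, the condition $\mathcal N=\{0\}$ is Kalman's rank test.

## 3. Nonlinear Observability Analysis

The argument has two main steps. An irregular $\beta$ forces two indistinguishable states to remain indistinguishable when infection acts alone. Because of latency, infection alone depletes each class exponentially, and the plane curve traced by the two outputs then determines every class. Assumption (A1) is in force from now on.

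### 3.1 Theoretical Framework

Write

$$
f=Lx+\Lambda,\qquad g=B(\lambda\circ s),\qquad \pi=\tilde c_1g=\sum_ip_i\lambda_is_i,\qquad \hat g=g/\pi .
$$

Primes refer to a second feasible trajectory $x'$, with transmission rate $\beta'$ and contact matrix $A'$. Put $\xi=x'-x$. Since $\dot\xi-L\xi$ lies in the range of $B$, (A1) gives

$$
(c_l\xi)^{(k)}=c_lL^k\xi,\qquad k<\nu_l. \tag{4}
$$

If the outputs agree, then $\tilde C\xi\equiv0$. Differentiating $\tilde c_1\xi=0$ yields $\beta'=(\beta\pi-\tilde c_1L\xi)/\pi'$ almost everywhere. Hence

$$
\dot\xi=L\xi-(\tilde c_1L\xi)\,\hat g'+\beta\,\pi\,(\hat g'-\hat g). \tag{5}
$$

Thus $Z=(t,x,\xi)$ solves a system $\dot Z=X_0(Z)+\beta X_1(Z)$, where $X_0$ and $X_1$ are analytic on $\{\pi'>0\}$.

Because $AG=0$, the exposures are constant along the flow of $g$. With exponentials taken componentwise, this *infection flow* is

$$
\Phi_\tau(x)=x+B\big(s\circ(\mathbf 1-e^{-\tau\lambda})\big). \tag{6}
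$$

**Lemma 1 (Excitation).** *Let $Z$ solve $\dot Z=X_0(Z)+\beta X_1(Z)$ on an open interval $J$. Suppose that $X_0,X_1$ are analytic and that $\beta$ is continuous and analytic on no subinterval. If an analytic function $\psi$ vanishes along $Z$, then so do its Lie derivatives $X_0\psi$ and $X_1\psi$. Moreover, $\psi$ vanishes on the local $X_1$-orbit of each point $Z(t)$.*

*Proof.* Along $Z$ we have $X_0\psi+\beta X_1\psi=0$. If $X_1\psi\ne0$ on a subinterval, then $\beta=-X_0\psi/X_1\psi$ there. In that case $Z$ solves an autonomous analytic equation, so $Z$ and $\beta$ are analytic, a contradiction. Hence $X_1\psi$ vanishes along $Z$, and so does $X_0\psi$.

By iteration, $X_1^k\psi(Z(t))=0$ for all $k$. These numbers are the derivatives at zero of the analytic restriction of $\psi$ to the orbit. ∎

### 3.2 Rigidity of the Depletion Curve

The next lemma shows that the curve $\tau\mapsto\tilde C\Phi_\tau(x)$ determines all classes even when its parametrization is lost.

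**Lemma 2 (Rigidity).** *Let $s_i>0$, and let $\lambda_i>0$ be pairwise distinct. Let $s',\lambda'\in\mathbb R^n$ be nonnegative. Let $\varphi$ be analytic near $0$, with $\varphi(0)=0$ and $\dot\varphi(0)>0$. Suppose that, near $\tau=0$,*

$$
\sum_is_iv_i\big(e^{\lambda_i\tau}-1\big)=\sum_is_i'v_i\big(e^{\lambda_i'\varphi(\tau)}-1\big). \tag{7}
$$

*Assume either that (a) some ratio $\lambda_i/\lambda_k$ is irrational, or that (b) $\lambda'$ is a positive multiple of $\lambda$. Then $s'=s$ and $\dot\varphi(0)\lambda'=\lambda$.*

The proof is given in Appendix A.

### 3.3 Relations Excluded by a Rich Trajectory

In this subsection $x$ is rich on $J$.

**Lemma 3 (Motion of the exposures).** *Assume (A2), and let $w:J\to\mathbb R^n$ be analytic.*

*(a) Suppose $\operatorname{rank}A\ge2$. If $w(t)$ is a multiple of $\lambda(t)$ for every $t\in J$, then $w\equiv0$. Moreover, the times at which some $\lambda_i/\lambda_k$ is irrational are dense in $J$.*

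*(b) Suppose (A3) holds and $W$ is a constant matrix. If $Wz(t)+w(t)$ is a multiple of $\lambda(t)$ for every $t\in J$, then $W$ is a multiple of $A$.*

*Proof.* For $j=1,2$, let $\mathcal I_j$ be the set of polynomials $P(t,\zeta)$ in $\zeta\in\mathbb R^{n_z}$ that have degree at most $j$, have coefficients analytic on $J$, and satisfy $P(t,z(t))\equiv0$. Call $t$ *$j$-nonresonant* if the numbers $\sum_ik_i\lambda_i(t)$, for nonnegative integer vectors $k$ with $\sum_ik_i\le j$, are pairwise distinct.

*Step 1 (propagation of identities).* Suppose that the $j$-nonresonant times are dense. We claim that every $P\in\mathcal I_j$ vanishes on $z(t)+\mathcal R$.

Apply Lemma 1 to $Z=(t,x)$. It shows that $\mathcal I_j$ is invariant under the operator $Y=\partial_t+(D\zeta)\cdot\nabla_\zeta$. It also shows, by (6), that the polynomial

$$
u\longmapsto P\big(t,\,z+G(s\circ(\mathbf 1-u))\big)
$$

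vanishes at $u=e^{-\tau\lambda}$ for small $\tau$. At a nonresonant time its monomials become linearly independent exponentials of $\tau$, so the polynomial is zero. Since all $s_i>0$, density and continuity give $\partial_vP\in\mathcal I_j$ for every column $v$ of $G$.

The vectors $v$ with $\partial_v\mathcal I_j\subset\mathcal I_j$ form a subspace. It is $D$-invariant because $\partial_vY-Y\partial_v=\partial_{Dv}$, so it contains $\mathcal R$. All derivatives of $P$ in directions of $\mathcal R$ therefore vanish at $z(t)$, which proves the claim.

*Step 2 (linear identities).* Every $t\in J$ is $1$-nonresonant. Step 1 and (A2) show that, for analytic $\ell$ and on any subinterval,

$$
\ell(t)^\top\lambda(t)\equiv0\quad\Longrightarrow\quad\ell(t)^\top A\equiv0. \tag{8}
$$

Let $a_i$ be the rows of $A$. If $w$ is a multiple of $\lambda$, then $w_k\lambda_i-w_i\lambda_k\equiv0$, and (8) gives $w_ka_i=w_ia_k$ for all $i,k$. When $\operatorname{rank}A\ge2$, this forces $w\equiv0$.

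If all ratios $\lambda_i/\lambda_1$ were rational throughout a subinterval, they would be constant there. Then $w=\lambda/\lambda_1$ would contradict what has just been proved. This gives (a).

*Step 3 (quadratic identities).* Under (A3), implication (8) shows that no nontrivial constant combination of the $\lambda_i$ vanishes on a subinterval. The $2$-nonresonant times are therefore dense. Since $\mathcal R=\mathbb R^{n_z}$, Step 1 gives $\mathcal I_2=\{0\}$.

The polynomial $(W\zeta+w)_i(a_k\zeta)-(W\zeta+w)_k(a_i\zeta)$ belongs to $\mathcal I_2$. Its quadratic part gives

$$
(W\zeta)_i\,(a_k\zeta)=(W\zeta)_k\,(a_i\zeta).
$$

For $i\ne k$ the forms $a_i,a_k$ are independent. By unique factorization, rows $i$ and $k$ of $W$ are the same multiple of $a_i$ and $a_k$. This gives (b). ∎

Knowledge of $s$ does not immediately give the incidence, since a larger incidence could be offset by a larger return from immunity. The next lemma excludes this.

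**Lemma 4 (No hidden turnover).** *Let $Z=(t,x,\xi)$ solve on $J$ an analytic system $\dot Z=X_0+\beta X_1$ whose $x$-equation is (1). Suppose that, along $Z$, the $\xi$-component of $X_1$ vanishes, $\Pi_s\xi=0$, and $\dot\xi=L\xi+a(t)g(x)$ for a scalar function $a$. Then $a\equiv0$.*

*Proof.* Since $\Pi_sB=-I$, differentiating $\Pi_s\xi=0$ gives $\Pi_sL\xi=a\,\lambda\circ s$. Hence

$$
\psi=(\Pi_sL\xi)_1\,\lambda_2s_2-(\Pi_sL\xi)_2\,\lambda_1s_1
$$

vanishes along $Z$. At the points of $Z$, the field $X_1$ annihilates $t$, $\xi$ and $\lambda$, and $X_1s_i=-\lambda_is_i$. Lemma 1 gives

$$
0=X_1\psi=a\,\lambda_1s_1\lambda_2s_2\,(\lambda_1-\lambda_2),
$$

so $a=0$. ∎

### 3.4 Main Observability Result

**Theorem 1 (Global observability and contact-matrix recovery).** *Assume (A1) and (A2). Let $(x,\beta)$ be a rich trajectory with contact matrix $A$. Let $(x',\beta')$ be any feasible trajectory, with any contact matrix $A'$, that has the same outputs on $[0,T]$.*

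*(i) If (A3) holds, then $A'=cA$ for some $c>0$. Thus $(x',c\beta')$ is a trajectory for $A$, to which (ii) applies.*

*(ii) If $A'=A$, then $x'-x\in\mathcal N$ and $\beta'\lambda'=\beta\lambda$ almost everywhere. In particular, all susceptible classes and all forces of infection are determined. If $\mathcal N=\{0\}$, then $x'=x$, and $\beta'=\beta$ almost everywhere.*

*Conversely, if $x(0)$ has positive entries, then for every sufficiently small $\xi\in\mathcal N$ the curve $x+\xi$ is a feasible trajectory for $A$ with the same outputs.*

*Proof.* In both (i) and (ii), either $\operatorname{rank}A\ge2$, or $A'=A$ has rank one. Put $\xi=x'-x$.

*Step 1 (equality of the depletion curves).* Apply Lemma 1 to the two components of $\tilde C\xi$ in the system (1), (5). The field $X_1$ moves $x$ along $g$ and moves $x'$ along $(\pi/\pi')g'$. Following it for time $-\tau$ sends the pair to $\Phi_{-\tau}(x)$ and $\Phi'_{-\varphi(\tau)}(x')$, where $\varphi$ is analytic, $\varphi(0)=0$ and $\dot\varphi(0)=\pi/\pi'$. By (6), the vanishing of $\tilde C\xi$ on this orbit is exactly (7). This holds for every $t\in J$.

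*Step 2 (equality of the classes).* If $\operatorname{rank}A\ge2$, then Lemma 3(a) makes case (a) of Lemma 2 applicable at a dense set of times. If $A'=A$ has rank one, case (b) applies at every time. By continuity,

$$
s'=s,\qquad \lambda'=(\pi'/\pi)\,\lambda,\qquad\hat g'=\hat g\qquad\text{on }J. \tag{9}
$$

*Step 3 (the error is linear).* By (5) and (9), Lemma 4 applies with $a=-\tilde c_1L\xi/\pi$. Thus $\dot\xi=L\xi$ on $J$. In particular, $\xi$ is analytic there.

*Step 4 (the contact matrix).* By (9), the vector $\lambda'=A'z+A'\Pi_z\xi$ is a multiple of $\lambda$. Under (A3), Lemma 3(b) gives $A'=cA$. Feasibility of $x'$ gives $c>0$, proving (i).

*Step 5 (extension to the window).* Let $A'=A$. The analytic function $A\Pi_z\xi=\lambda'-\lambda$ is a multiple of $\lambda$, so it vanishes on $J$ if $\operatorname{rank}A\ge2$, by Lemma 3(a). Let $\bar\xi$ be the solution of $\dot{\bar\xi}=L\bar\xi$ on $[0,T]$ that equals $\xi$ on $J$. By analyticity, $\bar\xi\in\mathcal N$.

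Every $\bar\xi\in\mathcal N$ satisfies $\tilde c_1L\bar\xi=\frac{d}{dt}\tilde c_1\bar\xi=0$. It also satisfies

$$
\hat g(x+\bar\xi)=\hat g(x)\qquad\text{wherever }\pi(x+\bar\xi)>0. \tag{10}
$$

Indeed, $s$ is unchanged, and $\lambda$ is either unchanged or, in rank one, rescaled. Hence $\bar\xi$ solves (5) near every time at which $\bar\xi=\xi$. By uniqueness for (5), the set of such times is open in $[0,T]$. It is also closed and nonempty, so $\xi=\bar\xi$ throughout.

Subtracting the two state equations now gives $\beta'g'=\beta g$. Since $s'=s$ and $\lambda'$ is a multiple of $\lambda$, it follows that $\beta'\lambda'=\beta\lambda$. This proves (ii).

*Step 6 (converse).* By (2), $x+\xi$ is positive for small $\xi\in\mathcal N$. By (10), it solves (1) with the transmission rate $\beta\,\pi(x)/\pi(x+\xi)$. ∎

The scale $c$ cannot be determined, since only the product $\beta A$ enters (1). The second series cannot be dropped either.

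**Proposition 1 (The first series alone is insufficient).** *Let $x$ be feasible, with $x(0)$ positive and with $\beta$ continuous and positive on $[0,T]$. There is an $(n-1)$-parameter family of feasible trajectories with the same contact matrix, the same output $c_1x$, and pairwise different values of $s(0)$.*

*Proof.* Take a small $w\in\mathbb R^n$ with $\sum_ip_iw_i=0$, and solve (5) with $A'=A$ and $\xi(0)=Bw$. By continuous dependence, the solution exists on $[0,T]$. The curve $x+\xi$ is then feasible, with the positive rate $(\beta\pi-\tilde c_1L\xi)/\pi'$.

Since $\tilde c_1\hat g=\tilde c_1\hat g'=1$, equation (5) gives $\tilde c_1\dot\xi=0$. Also $c_1L^k\xi(0)=0$ for $k<\nu_1$. By (4), $c_1\xi\equiv0$. Finally, $s'(0)=s(0)-w$. ∎

**Remark 1 (Interpretation).** Elements of $\mathcal N$ change neither the susceptible classes nor their incidences. On a rich trajectory, adding separate measurements of the size and the incidence of every class would therefore not reduce the ambiguity left by the aggregate outputs.

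## 4. Estimator Design and Convergence Analysis

### 4.1 Stochastic System Formulation

Fix a bound $\bar\beta>0$, a compact set $\mathcal X_0$ of nonnegative initial states, and a compact set $\mathcal A$ of contact matrices. Assume that $\pi>0$ on $\mathcal X_0\times\mathcal A$. To fix the scale, assume that all matrices in $\mathcal A$ have the same sum of entries. A known contact matrix corresponds to a one-point set $\mathcal A$.

Let $\mathcal T$ be the set of pairs $\bar x=(x,A)$, where $A\in\mathcal A$ and $x$ is a trajectory with $x(0)\in\mathcal X_0$ and $0\le\beta\le\bar\beta$. We regard $A$ as a constant component of the state and use the supremum norm $\|\cdot\|$ on $[0,T]$.

Elements of $\mathcal T$ are uniformly bounded and uniformly Lipschitz. Since (1) is affine in $\beta$, the Arzelà–Ascoli theorem and weak-$*$ compactness of the transmission rates show that $\mathcal T$ is compact. By (2), $\pi$ has a positive lower bound on $\mathcal T$.

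Call $A\in\mathcal A$ *admissible* if (A2) holds, $\mathcal N=\{0\}$, and either $\mathcal A=\{A\}$ or (A3) holds. Call $(x,A)\in\mathcal T$ **regular** if $x$ is rich and $A$ is admissible. Write $\nu=\nu_1$ and $h=\tilde c_1x$.

The measurements are

$$
Y_k=Cx(t_k)+\varepsilon_k,\qquad t_k=kT/M,\qquad k=1,\dots,M,
$$

where the $\varepsilon_k$ are independent centered Gaussian vectors with a fixed positive-definite covariance. No smallness of the noise is assumed.

### 4.2 The Estimator

Let $\ell_M=(\log M/M)^{1/(2\nu+1)}$ and $b=\lceil M\ell_M\rceil$. Partition the sample indices into consecutive blocks, each with between $b$ and $2b$ elements. Let $(\hat x,\hat A)$ be a measurable minimizer, over $(x',A')\in\mathcal T$, of

$$
\max_{\text{blocks }\mathcal B}\ \Big|\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\big(Y_k-Cx'(t_k)\big)\Big|_\infty . \tag{11}
$$

It exists because $\mathcal T$ is compact and the criterion is continuous. It uses no initial guess and no model for $\beta$ beyond its bounds.

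### 4.3 Convergence of the Estimation Error

We need the linearized form of Lemma 2, which is proved in Appendix B.

**Lemma 5 (Infinitesimal rigidity).** *Let $s_i>0$, let $\lambda_i>0$ be pairwise distinct, and let $\delta s,\delta\lambda\in\mathbb R^n$. Put*

$$
N(\tau)=\sum_iv_i\Big[\delta s_i\big(e^{\lambda_i\tau}-1\big)+\tau s_i\,\delta\lambda_i\,e^{\lambda_i\tau}\Big],\qquad Q(\tau)=\sum_iv_is_i\lambda_ie^{\lambda_i\tau}.
$$

*If $\det(N,Q)=0$ near $\tau=0$, then $\delta s=0$ and $\delta\lambda$ is a multiple of $\lambda$.*

**Theorem 2 (Stability against all competitors).** *Assume (A1), and let $\bar x^*\in\mathcal T$ be regular. There are a neighborhood $\mathcal U$ of $\bar x^*$ in $\mathcal T$ and a constant $K$ such that*

$$
\|\bar x-\bar x'\|\le K\big(\|y-y'\|+\|h-h'\|\big)\qquad\text{for all }\bar x\in\mathcal U,\ \bar x'\in\mathcal T. \tag{12}
$$

By (4), $h-h'$ is the derivative of order $\nu-1$ of the first output difference. The right-hand side of (12) therefore involves only the outputs.

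*Proof.* *Step 1 (localization).* Suppose the claim fails. Then there are $\bar x_k\to\bar x^*$ and $\bar x_k'\in\mathcal T$ with

$$
\epsilon_k:=\|\bar x_k'-\bar x_k\|>0,\qquad \|y_k'-y_k\|+\|h_k'-h_k\|=o(\epsilon_k).
$$

Every limit point of $\bar x_k'$ has the outputs of $\bar x^*$. By Theorem 1 and the normalization of $\mathcal A$, it equals $\bar x^*$. Hence $\bar x_k'\to\bar x^*$.

*Step 2 (a nonzero limit of the normalized errors).* Put $\hat f=f-(\tilde c_1f)\hat g$, and give $\hat f$ and $\hat g$ zero $A$-components. Since $\dot h=\tilde c_1f+\beta\pi$, every element of $\mathcal T$ satisfies

$$
\dot{\bar x}=\hat f(t,\bar x)+\dot h\,\hat g(\bar x).
$$

Let $\eta_k=(\bar x_k'-\bar x_k)/\epsilon_k$ and $\delta_k=(h_k'-h_k)/\epsilon_k$. Then $\|\eta_k\|=1$ and $\|\delta_k\|\to0$. For large $k$,

$$
\dot\eta_k=\Gamma_k\eta_k+\dot\delta_k\,\hat g(\bar x_k),
$$

where $\Gamma_k$ is the average of $\partial_{\bar x}\hat f+\dot h_k'\,\partial_{\bar x}\hat g$ over the segment from $\bar x_k$ to $\bar x_k'$. The matrices $\Gamma_k$ are uniformly bounded.

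We have no bound on $\dot\delta_k$, so we remove it by setting $w_k=\eta_k-\delta_k\hat g(\bar x_k)$. This gives

$$
\dot w_k=\Gamma_kw_k+\delta_k\Big(\Gamma_k\hat g(\bar x_k)-\frac{d}{dt}\hat g(\bar x_k)\Big).
$$

The last term tends to zero uniformly. The $w_k$ are thus uniformly bounded and Lipschitz. Along a subsequence, $w_k$ and $\eta_k$ converge uniformly to a limit $(\xi,\Xi)$ of norm one.

The bounded functions $\dot h_k'$ converge weak-$*$ to $\dot h^*$, so we may pass to the limit in the integrated equation. From here on we drop the stars. The matrix $\Xi$ is constant, and

$$
\dot\xi=L\xi-(\tilde c_1L\xi)\,\hat g+\beta\big[\delta g-(\tilde c_1\delta g)\,\hat g\big],\qquad C\xi\equiv0, \tag{13}
$$

where

$$
\delta g=B(\delta\lambda\circ s+\lambda\circ\delta s),\qquad \delta s=\Pi_s\xi,\qquad\delta\lambda=\Xi z+A\Pi_z\xi .
$$

Moreover, $\Xi G=0$, the entries of $\Xi$ sum to zero, and $\Xi=0$ if $\mathcal A=\{A\}$.

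*Step 3 (infinitesimal rigidity).* Identity (4) also holds for solutions of (13), so $\tilde C\xi\equiv0$. Apply Lemma 1 to the system (1), (13). It shows that $\tilde C\xi$ vanishes along the $X_1$-orbit of each point with $t\in J$.

On such an orbit, $x$ follows $\Phi_\tau$. The vector $\xi$ follows the variational equation of $\Phi_\tau$, forced by a scalar multiple of $g$. The function $g(\Phi_\tau x)$ solves the homogeneous variational equation. By variation of constants, $\xi(\tau)$ therefore equals the derivative of $\Phi_\tau$ in the direction $(\xi,\Xi)$ plus a multiple of $g(\Phi_\tau x)$.

Apply $\tilde C$, use (6), and replace $\tau$ by $-\tau$. The result is that $N(\tau)$ is a multiple of $Q(\tau)$. By Lemma 5, on $J$ we have $\delta s=0$, and $\delta\lambda$ is a multiple of $\lambda$.

*Step 4 (contradiction).* Now $\delta g$ is a multiple of $g$, so the bracket in (13) vanishes on $J$. Lemma 4 gives $\dot\xi=L\xi$ on $J$, and $\xi$ is analytic there.

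Under (A3), Lemma 3(b) makes $\Xi$ a multiple of $A$. Its entries sum to zero, so $\Xi=0$. Thus $\Xi=0$ in both admissible cases. If $\operatorname{rank}A\ge2$, Lemma 3(a) then gives $A\Pi_z\xi=0$ on $J$.

Hence $\xi|_J$ extends to an element of $\mathcal N=\{0\}$. With $\Xi=0$, equation (13) is linear and homogeneous in $\xi$, so $\xi\equiv0$ on $[0,T]$. This contradicts $\|(\xi,\Xi)\|=1$. ∎

Elements of $\mathcal U$ need not be rich. Theorem 2 therefore also gives global uniqueness for polynomial or spline transmission rates sufficiently close in $L^1$ to that of a regular trajectory.

**Proposition 2 (An open dense set).** *Assume (A1). Suppose that $\mathcal X_0$ is the closure of its interior, and that admissible matrices with nonzero, pairwise distinct rows are dense in $\mathcal A$. Then the union of the neighborhoods in Theorem 2 is open and dense in $\mathcal T$.*

*Proof.* Given an element of $\mathcal T$, approximate its matrix by one of the stated kind. Approximate its initial state by a positive one lying off the finitely many hyperplanes $\lambda_i=\lambda_k$. Approximate $\beta$ in $L^1$ by a continuous, nowhere differentiable function with values in $[0,\bar\beta]$. The resulting trajectory is rich on a short initial interval, and it is close to the given one by Gronwall's inequality. ∎

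**Theorem 3 (Mean-square convergence).** *Under the hypotheses of Theorem 2, for all large $M$,*

$$
\sup_{(x,A)\in\mathcal U}\ \mathbb E\big\{\|\hat x-x\|^2+|\hat A-A|^2\big\}\le K\Big(\frac{\log M}{M}\Big)^{2/(2\nu+1)}. \tag{14}
$$

*Suppose in addition that no output responds faster than the first, meaning that $CL^k$ is independent of $t$ for $k<\nu$ and $CL^kB=0$ for $k<\nu-1$. Then there is $c>0$ such that, for all large $M$, every estimator $\check x$ satisfies*

$$
\sup_{(x,A)\in\mathcal U}\ \mathbb E\,\|\check x-x\|^2\ge c\,M^{-2/(2\nu+1)}. \tag{15}
$$

*Proof.* *Step 1 (noise in the blocks).* Write $\ell=\ell_M$, and let $\varrho$ be the value of (11) at the true trajectory. It is the largest modulus among $O(M)$ centered Gaussian variables of variance $O(1/b)$. Hence

$$
\mathbb E\varrho^2\le K\frac{\log M}{M\ell}=K\ell^{2\nu}.
$$

By minimality, each component of $u=C(\hat x-x)$ has block means of modulus at most $2\varrho$. By the intermediate value theorem, it has modulus at most $2\varrho$ at some time within the span of each block. Since $u$ is Lipschitz, $\|u\|\le K(\varrho+\ell)$.

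*Step 2 (the derivative).* Given $t$, choose $\nu$ such times for the first component $u_1$, in alternate blocks and within distance $K\ell$ of $t$. They are at least $T\ell$ apart. The mean value theorem for divided differences gives a nearby time at which $|u_1^{(\nu-1)}|\le K\varrho\,\ell^{1-\nu}$. The function $u_1^{(\nu-1)}=\tilde c_1(\hat x-x)$ is Lipschitz, so

$$
\|\tilde c_1(\hat x-x)\|\le K\big(\varrho\,\ell^{1-\nu}+\ell\big).
$$

Substituting both bounds into (12), squaring and taking expectations proves (14).

*Step 3 (two trajectories that merge).* The rate $\beta^*$ is continuous and nonconstant on $J$. Choose $t_0\in J$ and $c_0>0$ such that $c_0\le\beta^*\le\bar\beta-c_0$ near $t_0$. Now take $\ell=M^{-1/(2\nu+1)}$ and divide $[t_0,t_0+\ell]$ into $d+1$ equal parts.

For a unit vector $\theta\in\mathbb R^{d+1}$, let $x_\theta$ be the trajectory obtained from $x^*$ by adding $c_0\theta_j$ to $\beta^*$ on part $j$. It lies within $K\ell$ of $x^*$, so $(x_\theta,A^*)\in\mathcal U$ for large $M$. By the Borsuk–Ulam theorem, some $\theta$ satisfies $x_\theta(t_0+\ell)=x_{-\theta}(t_0+\ell)$. These two trajectories coincide outside $[t_0,t_0+\ell]$.

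*Step 4 (separation).* Some $j$ has $|\theta_j|\ge(d+1)^{-1/2}$. On part $j$,

$$
\tilde c_1(\dot x_\theta-\dot x_{-\theta})=2c_0\theta_j\,\pi(x^*)+O(\ell).
$$

Thus $\|x_\theta-x_{-\theta}\|\ge c\ell$. The output difference has a bounded derivative of order $\nu$, and its lower derivatives vanish at $t_0$. It is therefore $O(\ell^\nu)$.

The Kullback–Leibler divergence between the two laws of the data is at most $K(M\ell+1)\ell^{2\nu}$, which is bounded in $M$. Two hypotheses with divergence at most $K$ cannot be tested with maximal error probability below $e^{-K}/4$ [17, Theorem 2.2]. Applying this to the test that selects the trajectory nearer to $\check x$ proves (15). ∎

**Remark 2 (The transmission rate).** From $\beta=(\dot h-\tilde c_1f)/\pi$ we obtain $\beta-\beta'=(\dot h-\dot h')/\pi+O(\|\bar x-\bar x'\|)$. The function $1/\pi$ is Lipschitz in time, so integration by parts gives

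$$
\sup_t\Big|\int_0^t(\beta-\beta')\Big|\le K\|\bar x-\bar x'\|.
$$

Cumulative transmission is therefore also estimated at the rate (14).

## 5. Results

### 5.1 An Age-Structured Model Observed Through Hospital Occupancy and Deaths

For $i=1,\dots,n$, with all natural-history rates known and positive, consider

$$
\begin{aligned}
\dot S_i&=-\beta\lambda_iS_i+\omega_iR_i, &\qquad \dot E_i&=\beta\lambda_iS_i-\kappa_iE_i,\\
\dot I_i&=\kappa_iE_i-(\gamma_i+\eta_i)I_i, & \dot H_i&=\eta_iI_i-(\rho_i+\delta_i)H_i,\\
\dot R_i&=\gamma_iI_i+\rho_iH_i-\omega_iR_i, & \dot F&=\textstyle\sum_i\delta_iH_i.
\end{aligned} \tag{16}
$$

Here $\lambda_i=\sum_ka_{ik}I_k$ with $a_{ik}\ge0$, and the output is $y=(\sum_iH_i,\ F)$.

**Corollary 1.** *Let $n\ge2$. Suppose that the death rates $\delta_i$ are pairwise distinct, the matrix $(a_{ik})$ is invertible, and the trajectory is rich. Then the two outputs determine all $5n+1$ compartments on $[0,T]$, and all $n^2$ functions $\beta(t)a_{ik}$ almost everywhere. In the setting of Section 4, the minimax mean-square error near this trajectory is $M^{-2/7}$ up to a logarithmic factor.*

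*Proof.* The paths $E_i\to I_i\to H_i\to F$ give

$$
\nu_1=3,\qquad\nu_2=4,\qquad v_i=\kappa_i\eta_i\,(1,\delta_i)^\top,
$$

so (A1) holds. Take $z=(E,I,H)$. The pair $(D,G)$ is a direct sum of controllable chains, so (A3) holds.

Let $\xi\in\mathcal N$. The condition $A\Pi_z\xi=0$ gives $\xi_I=0$, and hence $\xi_E=0$. The condition $\xi_S=0$ gives $\xi_R=0$, and the $R$-equations then give $\xi_H=0$. Since $F$ is measured, $\xi=0$. Theorems 1 and 3 now apply. ∎

### 5.2 The Nine-Compartment Model

We use the equations and parameter names of [1], with positive rates and vaccine efficacy $0<\sigma<1$. The vaccination rate $w_1(t)\ge0$ is known and analytic on the window, as it is between two knots of the spline used there.

The model has the form (1) with

$$
s=(S,V),\qquad z=(E,I_1,I_2,P,H),\qquad \lambda=\frac{I_1+1.5I_2+1.5P}{N}\,(1,\ 1-\sigma)^\top .
$$

All new infections enter $E$. The matrix $A$ has rank one and $ADG\ne0$, so (A2) holds. Taking $H$ as the first output and $V$ as the second gives

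$$
\nu_1=3,\qquad\nu_2=1,\qquad v_S=(\gamma_a\kappa,\,0)^\top,\qquad v_V=(\gamma_a\kappa,\,-1)^\top,
$$

so (A1) holds. Recall that $r_1,r_2$ are the treatment-recovery rates and $m$ is the rate of $I_1\to I_2$. The exit rates from $I_1,I_2,P$ are

$$
\alpha_1=\bar\gamma+\delta_i+m+r_1,\qquad\alpha_2=\bar\gamma+\delta_i+r_2,\qquad\alpha_P=\bar\gamma+\delta_p,\qquad\bar\gamma=\gamma_a+\gamma_i+\mu .
$$

**Corollary 2.** *Consider a feasible trajectory with $S,V>0$ on an interval where $\beta$ is continuous and nowhere analytic. Let $(H,F,V)$ be observed.*

*(i) If $r_1\ne r_2$, the outputs determine all nine compartments, and $\beta$ almost everywhere.*

*(ii) If $r_1=r_2$, they determine $S,E,V,P,H,R,F$, the sum $I_1+I_2$, and the force of infection. The only possible ambiguity in the state is*

$$
(I_1,I_2)\longmapsto\big(I_1+ce^{-\alpha_1t},\ I_2-ce^{-\alpha_1t}\big).
$$

*If $x(0)$ is positive, it occurs for all small $c$.*

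*Proof.* The trajectory is rich, so it suffices to compute $\mathcal N$. We denote the components of $\xi\in\mathcal N$ by the compartment names. Thus $S=V=H=F=0$, and the $S$-equation gives $R=0$ through the waning term. The equations for $H$, $R$ and $F$ then give

$$
I_1+I_2+P=0,\qquad r_1I_1+r_2I_2=0,\qquad\delta_i(I_1+I_2)+\delta_pP=0 .
$$

Adding the three infectious equations and using these relations yields $\kappa E=0$. Consequently,

$$
\dot I_1=-\alpha_1I_1,\qquad\dot P=-\alpha_PP,\qquad P=\frac{r_1-r_2}{r_2}\,I_1,\qquad(\delta_p-\delta_i)P=0 .
$$

Suppose $r_1\ne r_2$. If $\delta_p\ne\delta_i$, then $P=0$. If $\delta_p=\delta_i$, then $\alpha_1-\alpha_P=m+r_1>0$, which again forces $P=0$. In both cases $\xi=0$.

Suppose $r_1=r_2$. Then $P=0$ and $I_1=-I_2=ce^{-\alpha_1t}$. This vector satisfies (3), because $\alpha_1=\alpha_2+m$. ∎

The calibration in [1] falls under (ii), with $\alpha_1\approx0.36\ \text{day}^{-1}$. On rich trajectories, leaving $\beta(t)$ entirely free thus loses a single mode of the state, and that mode halves about every two days.

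### 5.3 Scope and Limitations

The results establish uniqueness and an asymptotic rate as sampling becomes dense. They do not establish useful accuracy at daily sampling. The constant in (12) comes from a compactness argument, and we expect it to grow quickly with $n$. The estimator (11) is a nonconvex global minimization, for which no efficient algorithm is claimed.

Uniqueness is not asserted for every trajectory. In particular, the theorems make no general claim about constant transmission or about equilibria. Some knowledge of the reporting parameters is also necessary, since Mielke and Christiansen [19] exhibit a scaling symmetry that hides unknown under-reporting.

## 6. Conclusion

For mass-action models with a latent stage, the number of series needed to reconstruct a rich trajectory does not grow with the number of groups. *First*, under (A1)–(A2), two series determine the state up to the linear space $\mathcal N$, although transmission is a free function of time. *Second*, under (A3), they also determine the contact matrix up to scale. *Third*, when $\mathcal N=\{0\}$, the reconstruction is stable near each such trajectory, with a convergence exponent set by the relative degree of the first series. *Fourth*, rich trajectories of the model of [1] are determined completely when $r_1\ne r_2$, and up to one decaying mode otherwise.

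### Limitations and Directions for Future Work

Latency is used to obtain the explicit flow (6), so SIR-type models require a different rigidity argument. Several independently varying transmission multipliers would replace the depletion curve by a surface. Explicit bounds on the constant in (12) would show how many groups can be resolved in practice.

## Appendix A. Proof of Lemma 2 (Rigidity)

Order the classes so that $\lambda_1>\dots>\lambda_n>0$. By (A1), $\det(v_i,v_k)\ne0$ for $i\ne k$. Put

$$
U(\tau)=(U_1,U_2)^\top=\sum_is_iv_ie^{\lambda_i\tau}.
$$

### Case (a)

We use the following result.

**Reference theorem (Ax [16]).** *If $f_1,\dots,f_k\in\tau\,\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then the field $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

*Step 1 ($U_1$ and $U_2$ are algebraically independent).* Some $\lambda_i/\lambda_1$ is irrational. Hence there is a nonzero $\mathbb Q$-linear functional $\chi$ on the rational span of the $\lambda_i$ with $\chi(\lambda_1)=0$. Let $k\ge2$ be the first index with $\chi(\lambda_k)\ne0$.

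The finite exponential sums with exponents in this span form an integral domain. It carries the two derivations

$$
\partial e^{\mu\tau}=\mu e^{\mu\tau},\qquad\partial_\chi e^{\mu\tau}=\chi(\mu)e^{\mu\tau}.
$$

Suppose $P(U)=0$ for a nonzero polynomial $P$ of minimal degree. Then $\nabla P(U)\ne0$, and this vector annihilates both $\partial U$ and $\partial_\chi U$. Therefore $\det(\partial U,\partial_\chi U)=0$. However, the coefficient of $e^{(\lambda_1+\lambda_k)\tau}$ in this determinant is

$$
\lambda_1\,\chi(\lambda_k)\,s_1s_k\det(v_1,v_k)\ne0,
$$

a contradiction.

*Step 2 ($\varphi$ is linear).* Let $\mu_1,\dots,\mu_a$ and $\mu_1',\dots,\mu_b'$ be $\mathbb Z$-bases of the additive groups generated by the $\lambda_i$ and by the $\lambda_i'$. The fields

$$
\mathbb C\big(e^{\mu_1\tau},\dots,e^{\mu_a\tau}\big),\qquad\mathbb C\big(e^{\mu_1'\varphi},\dots,e^{\mu_b'\varphi}\big)
$$

have transcendence degrees at most $a$ and $b$. By (7), both contain $U_1$ and $U_2$. By Step 1, their compositum has transcendence degree at most $a+b-2$. After adjoining $\tau$ and $\varphi$, the degree is at most $a+b$.

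If $\varphi$ were not a constant multiple of $\tau$, the $a+b$ series $\mu_j\tau$ and $\mu_j'\varphi$ would be linearly independent over $\mathbb Q$. Ax's theorem would then give degree at least $a+b+1$. Hence $\varphi(\tau)=\alpha\tau$, with $\alpha=\dot\varphi(0)$.

*Step 3 (matching the classes).* Each of the $n$ distinct positive exponents on the left of (7) must occur on the right, which has only $n$ summands. Thus the numbers $\alpha\lambda_k'$ are a permutation of the $\lambda_i$. If $\alpha\lambda_k'=\lambda_i$, comparison of coefficients gives $s_k'v_k=s_iv_i$. This forces $k=i$ and $s_i'=s_i$.

### Case (b)

Absorb the positive multiple into $\varphi$, so that $\lambda'=\lambda$. We must show that $s'=s$ and $\varphi(\tau)=\tau$. With $U^\sharp(\tau)=\sum_is_i'v_ie^{\lambda_i\tau}$, identity (7) reads

$$
U^\sharp(\varphi(\tau))=U(\tau)+c \tag{17}
$$

for a constant vector $c$. In particular, $s'\ne0$. By the *slope* of a vector we mean its second component divided by its first.

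*Step 1 (continuation).* The first components of $U$ and $U^\sharp$ have positive derivatives and tend to $+\infty$. The first component of (17) therefore extends $\varphi$ analytically to $[0,\infty)$, with $\varphi\to\infty$. The second component of (17) persists by analyticity.

Comparing limiting slopes in (17) shows that $s_1'>0$. Comparing growth then gives

$$
\varphi(\tau)=\tau+\tau_0+\epsilon(\tau),\qquad\epsilon(\tau)\to0,\qquad s_1'e^{\lambda_1\tau_0}=s_1 .
$$

*Step 2 (comparison of chords).* Put $W(\tau)=U^\sharp(\tau+\tau_0)$. The coefficients of $e^{\lambda_1\tau}$ in $W$ and $U$ agree, and

$$
W(\tau+\epsilon(\tau))-W(\tau)=U(\tau)-W(\tau)+c. \tag{18}
$$

When the left side is nonzero, Cauchy's mean value theorem shows that its slope is the slope of $\dot W$ at an intermediate point. That slope tends to $q_1/p_1$ as $\tau\to\infty$. If $U\ne W$, the right side of (18) is eventually nonzero, and its slope tends to $q_k/p_k$ for some $k\ge2$. This is impossible, so $U=W$.

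*Step 3 (the constant vanishes).* Suppose $c\ne0$. By (18), the slope of $c$ equals the slope of $\dot U$ at arbitrarily large times, and hence also equals the limit $q_1/p_1$. Thus $\det(v_1,\dot U)$ has arbitrarily large zeros. This contradicts

$$
\det(v_1,\dot U(\tau))\sim\lambda_2s_2\det(v_1,v_2)\,e^{\lambda_2\tau}.
$$

Hence $c=0$. Since the first component of $W$ is strictly increasing, (18) gives $\epsilon\equiv0$. Finally, $\varphi(0)=0$ gives $\tau_0=0$. Therefore $\varphi(\tau)=\tau$ and $s'=s$. ∎

## Appendix B. Proof of Lemma 5 (Infinitesimal Rigidity)

Order the classes as in Appendix A. Put

$$
a=\frac{\delta s_1}{s_1\lambda_1},\qquad b=\frac{\delta\lambda_1}{\lambda_1},\qquad c=\sum_i\delta s_i\,v_i .
$$

Then

$$
N-(a+b\tau)Q=\sum_{i\ge2}u_i(\tau)\,v_ie^{\lambda_i\tau}-c,\qquad u_i(\tau)=\delta s_i-as_i\lambda_i+\tau s_i(\delta\lambda_i-b\lambda_i). \tag{19}
$$

By hypothesis and analyticity, the determinant of this vector with $Q$ vanishes for all real $\tau$.

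Suppose some $u_k$ is not identically zero, and take the first such $k$. The largest exponent in the determinant is then $\lambda_k+\lambda_1$. Its coefficient is the nonzero polynomial $u_k(\tau)\,s_1\lambda_1\det(v_k,v_1)$, a contradiction. Hence all $u_i$ vanish.

It follows that $\det(c,Q)\equiv0$. Thus $c$ is a multiple of both $v_1$ and $v_2$, so $c=0$. Evaluating (19) at $\tau=0$, where $N=0$ and $Q\ne0$, gives $a=0$. The definitions of $a$ and $b$, together with $u_i\equiv0$, now give $\delta s=0$ and $\delta\lambda=b\lambda$. ∎
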